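\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fpar}{F^{\mathrm{par}}}
\newcommand{\err}{\mathit{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\title{A dichotomy for approximately truthful mechanisms on submodular
classes closed under sums and copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take any family of rational-valued monotone submodular functions, and close it
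under nonnegative sums and under copying of items. Assuming $NP\ne RP$, we
determine when the resulting class has polynomial-time, approximately
truthful-in-expectation mechanisms that lose a subpolynomial factor in welfare.
For both combinatorial auctions and public projects, this happens exactly when
one rounding scheme has concave expected value: Poisson rounding run for a
Pareto-distributed time. For auctions, the loss is logarithmic if the condition
holds and polynomial if it fails. The condition is strictly weaker than the
concavity of ordinary Poisson rounding. We show that the latter is necessary
and sufficient for a constant factor in public projects, when the error in
truthfulness is inverse polynomial.
\end{abstract}

\section{Introduction}

This paper determines how far the convex rounding method of Dughmi, Roughgarden
and Yan \cite{DRY11} can reach. There are $m$ items and $n$ bidders with private
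valuations $v_i$. Throughout, valuations are monotone and submodular, and vanish
on the empty set. In a {\em combinatorial auction}, the bidders receive disjoint
bundles. In a {\em public project}, a bound $s\in[m]$ is given and all bidders
share one set of at most $s$ items. A mechanism achieves {\em ratio} $c$ if its
expected welfare is always at least $c$ times the optimum $\OPT$. Without
incentives, ratio $1-1/e$ is achievable in both problems \cite{NWF78,V08}.

For matroid rank sums, the same ratio is achieved by truthful-in-expectation
(TIE) mechanisms with lottery-value queries \cite{DRY11,Dughmi11}. Dughmi,
Roughgarden, Vondr\'ak and Yan \cite{DRVY11} showed that for auctions, value
queries suffice under the following relaxation.

\begin{definition}
A mechanism is {\em $(1-\epsilon)$-TIE} if, whatever the others report, a
bidder's expected utility from the truth is at least $1-\epsilon$ times his
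expected utility from any other report. We require that reporting the zero
valuation has expected payment zero.
\end{definition}

The last requirement prevents a mechanism from meeting the definition by paying
large subsidies. When $\epsilon=0$ it is without loss of generality.

For general submodular valuations, even approximately TIE mechanisms lose a
polynomial factor with polynomially many value queries \cite{DV11}. Which
property of a class decides between these outcomes? We answer this for all
classes of the following form.

\begin{definition}
A {\em template} is a nonzero rational-valued valuation $f$ on a finite set
$[k]$. For a family $\Gamma$ of templates, possibly infinite, $\cC(\Gamma)$
consists of the valuations
$$ v(S)=\sum_r \alpha_r f_r(\pi_r(S)), $$
where the sum is finite, $\alpha_r\ge0$, $f_r\in\Gamma$, and $\pi_r$ is a partial
map from the items to the ground set of $f_r$. We call $v$ {\em explicit} if it
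is given by the list of its terms, with rational $\alpha_r$.
\end{definition}

Items with the same image under $\pi_r$ are interchangeable copies within that
term. The one-element template generates the coverage functions, and matroid
rank functions generate the matroid rank sums.

\begin{definition}
For $\lambda\in\RR_+^k$, let $R(\lambda)$ contain each $a\in[k]$ independently
with probability $1-e^{-\lambda_a}$. Put
$$ F(\lambda)=\E f(R(\lambda)),\qquad
   \Fpar(\lambda)=\int_1^\infty F(t\lambda)\,\frac{dt}{t^2}. $$
We call $f$ {\em Poisson-concave} if $F$ is concave on $\RR_+^k$, and
{\em Pareto-concave} if $\Fpar$ is.
\end{definition}

The function $F$ is the objective $F^{exp}$ of \cite{DRVY11}, and its concavity
drives the mechanisms of \cite{DRY11,DRVY11}. Poisson concavity implies Pareto
concavity, and Section~\ref{sec:concavity} shows that the converse fails. It is
the weaker condition that marks the onset of polynomial loss.

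\begin{theorem}
\label{thm:auctions}
Consider combinatorial auctions with valuations in $\cC(\Gamma)$.
\begin{enumerate}
\item[(a)] If every template in $\Gamma$ is Pareto-concave, then for every
$\epsilon\in(0,\frac12)$ there is a $(1-\epsilon)$-TIE mechanism with ratio
$\Omega(1/\log(n/\epsilon))$. It runs in time $\poly(m,n,1/\epsilon)$ in the
value oracle model.
\item[(b)] Otherwise, there are constants $\epsilon,\gamma>0$, depending on
$\Gamma$, such that unless $NP=RP$, no polynomial-time $(1-\epsilon)$-TIE
mechanism for explicit valuations achieves ratio $m^{-\gamma}$. The same holds
for ratio $n^{-\gamma}$, for each sufficiently large fixed $n$.
\end{enumerate}
\end{theorem}

For public projects we also locate the boundary of constant-factor
approximation.

\begin{theorem}
\label{thm:projects}
Consider public projects with valuations in $\cC(\Gamma)$. The mechanisms below
exist for every $\epsilon\in(0,\frac12)$ and run in time $\poly(m,n,1/\epsilon)$
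in the value oracle model. The impossibility results assume $NP\ne RP$, and hold
for polynomial-time mechanisms with one explicit bidder.
\begin{enumerate}
\item[(a)] If every template is Poisson-concave, there is a $(1-\epsilon)$-TIE
mechanism with ratio $1-1/e-\epsilon$.
\item[(b)] If every template is Pareto-concave but some template is not
Poisson-concave, there is a $(1-\epsilon)$-TIE mechanism with ratio
$\exp(-O(\sqrt{\log(m/\epsilon)}))$. However, for a constant $C$ depending on
$\Gamma$, no $(1-1/\log_2^2m)$-TIE mechanism achieves ratio $C/\log^{1/3}m$ for
all large $m$.
\item[(c)] If some template is not Pareto-concave, there are constants
$\epsilon,\gamma>0$ such that no $(1-\epsilon)$-TIE mechanism achieves ratio
$m^{-\gamma}$.
\end{enumerate}
\end{theorem}

Value queries to an explicit valuation are easy to answer, so all of these
bounds hold in both input models. The lower bounds cover exactly TIE mechanisms,
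and do not assume that payments are efficiently computable. Our mechanisms are
only approximately TIE. We do not decide whether auctions admit a constant ratio
in the intermediate case of Theorem~\ref{thm:projects}(b).

The classification singles out coverage functions. Call a class {\em closed
under bundling} if, along with a valuation $f$, it contains
$S\mapsto f(\bigcup_{j\in S}T_j)$ for all subsets $T_1,\ldots,T_m$ of the ground
set of $f$.

\begin{corollary}
\label{cor:coverage}
If $\cC(\Gamma)$ is closed under bundling, then either it contains only coverage
functions, or the polynomial lower bounds of Theorems~\ref{thm:auctions}(b) and
\ref{thm:projects}(c) apply to it.
\end{corollary}

The closest earlier lower bounds are those of Dughmi and Vondr\'ak \cite{DV11},
mentioned above, and of Dobzinski and Vondr\'ak \cite{DV12}. The latter rule out
ratio $n^{-\gamma}$, assuming $NP\not\subseteq P/poly$, for a specially built
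class of succinct valuations that encode Boolean formulas. They ask for
impossibility results for specific bidding languages. We use Dobzinski's direct
hardness approach \cite{D11} and the sequence of doubling random sets from
\cite{DV11}. The new task is to build the hard valuations from an arbitrary
template that fails the concavity test. On the positive side, thinning bundles
to resolve contention comes from Dobzinski, Fu and Kleinberg \cite{DFK10}, whose
mechanism is efficient in communication. With demand queries, ratio
$\Omega(1/\log\log m)$ is now achievable truthfully in all submodular auctions
\cite{RS26}, but such queries are intractable already for explicit coverage
functions (see \cite{DRY11}).

We prove the positive results in two steps. Section~\ref{sec:schemes} constructs
rounding schemes, and Section~\ref{sec:TIE} turns any such scheme into a
mechanism. The lower bounds are in Section~\ref{sec:hardness}. Where an
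algorithm uses real numbers, sufficiently accurate rational approximations are
understood. Every estimate below tolerates the resulting errors.

\section{Poisson and Pareto Concavity}
\label{sec:concavity}

The {\em discrete Hessian} \cite{DRY11} of $f$ at $S$ is the matrix
$$ H_S(a,b)=f(S\cup\{a,b\})-f(S\cup\{a\})-f(S\cup\{b\})+f(S), $$
where $a=b$ is allowed. Its entries lie in $[-f([k]),0]$, and row $a$ vanishes
if $a\in S$. Differentiation gives
\begin{equation}
\label{eq:derivatives}
\partial_aF(\lambda)=\E[f(R(\lambda)\cup\{a\})-f(R(\lambda))],\qquad
\nabla^2F(\lambda)=\E H_{R(\lambda)}.
\end{equation}
Thus $|\partial_aF(t\lambda)|$ and $|\partial_a\partial_bF(t\lambda)|$ are at
most $f([k])e^{-t\lambda_a}$. For $\lambda>0$, this justifies the limits and
derivatives that we take under integral signs. Define
$$ \bar H(\lambda)=\int_0^\infty\nabla^2F(t\lambda)\,dt\qquad(\lambda>0). $$

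\begin{lemma}
\label{lem:criteria}
A valuation is Poisson-concave if and only if $H_S\preceq0$ for all $S$. It is
Pareto-concave if and only if $\bar H(\lambda)\preceq0$ for all $\lambda>0$.
Each property passes from $\Gamma$ to $\cC(\Gamma)$.
\end{lemma}

\begin{proof}
The first condition is sufficient by \eqref{eq:derivatives}, as in \cite{DRY11}.
For necessity, let $\lambda$ tend to infinity on $S$ and to zero elsewhere.

Next, $\nabla^2\Fpar(\lambda)=\int_1^\infty\nabla^2F(t\lambda)\,dt$. Hence
$\delta\nabla^2\Fpar(\delta\lambda)\to\bar H(\lambda)$ as $\delta\to0$, and the
second condition is necessary. Suppose that it holds. For every $S$,
$$ \bar H_S(\lambda):=\int_0^\infty\E H_{S\cup R(t\lambda)}\,dt
   =\lim_{\Lambda\to\infty}\bar H(\lambda+\Lambda\one_S)\preceq0 . $$
The set $R((1+t)\lambda)$ is distributed as the union of independent sets
$R(\lambda)$ and $R(t\lambda)$. Therefore
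$\nabla^2\Fpar(\lambda)=\E_{S\sim R(\lambda)}\bar H_S(\lambda)\preceq0$.
Concavity extends to the boundary by continuity.

Finally, $\E f(\pi(R(x)))=F(\lambda)$ for the linear substitution
$\lambda_a=\sum_{j:\pi(j)=a}x_j$. Linear substitutions and nonnegative sums
preserve concavity.
\end{proof}

\begin{lemma}
\label{lem:full}
If $f$ is Pareto-concave and some element $a$ has $f(\{a\})=f([k])$, then $f$ is
Poisson-concave.
\end{lemma}

\begin{proof}
We have $H_S=0$ when $a\in S$. If $a\notin S$, let $\lambda$ be $\Lambda^2$ on
$S$, $\Lambda$ on $a$, and $1$ elsewhere. As $\Lambda\to\infty$,
$$ \Lambda\bar H(\lambda)=\int_0^\infty\E H_{R(u\lambda/\Lambda)}\,du
   \;\longrightarrow\;\int_0^\infty e^{-u}H_S\,du=H_S. $$
Now apply Lemma~\ref{lem:criteria}.
\end{proof}

\paragraph{All three cases occur.}
Matroid rank functions are Poisson-concave \cite{DRY11}. The same paper gives
the counterexample $f_0(S)=\min\{2,\sum_{a\in S}w_a\}$ with $w=(1,1,1,2)$. For
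$d>0$, let $M(d)$ be the symmetric $4\times4$ matrix with diagonal $d$, entries
$M_{a4}=1$ for $a\le3$, and zeros elsewhere. It is positive semidefinite exactly
when $d_4\ge 1/d_1+1/d_2+1/d_3$. For $f_0$ we have $-H_\emptyset=M(w)$, which
fails this test. By Lemma~\ref{lem:full}, $f_0$ is not even Pareto-concave.

Now take $f(S)=f_0(S)+|S|/4$. It is not Poisson-concave, because $9/4<12/5$.
The marginal function of $f_0$ given any nonempty set has the form
$\min\{1,|\cdot|\}$ or $0$. So for $f$ we have
$-H_S\succeq\frac14\diag(\one_{[4]\setminus S})$ whenever $S\ne\emptyset$.
Scale $\lambda$ so that $\sum_a\lambda_a=1$. The coefficient of $H_\emptyset$ in
$\bar H(\lambda)$ is then $1$, and that of $H_{\{a\}}$ is
$\lambda_a/(1-\lambda_a)\ge\lambda_a$. Consequently,
$$ -\bar H(\lambda)\succeq\sum_a\lambda_a
   M\big(w+\tfrac12\one-\tfrac14\one_{\{a\}}\big)\succeq0, $$
since the tests read $5/2\ge4/5+4/3$ for $a\le3$ and $9/4\ge2$ for $a=4$. Thus
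$f$ is Pareto-concave.

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Suppose that all templates are Pareto-concave, and let $f\in\Gamma$. Form the
bundled valuation with one item for each nonempty $T\subseteq[k]$. It is
Pareto-concave, and the item $[k]$ has full value. By Lemma~\ref{lem:full}, the
matrix $N(T,T')=f(T)+f(T')-f(T\cup T')$ is positive semidefinite. The functions
$u_B(T)=\one[T\cap B\ne\emptyset]$, for $B\ne\emptyset$, form a basis of the set
functions that vanish at $\emptyset$. Write $f=\sum_Bc_Bu_B$. Then
$N=\sum_Bc_Bu_Bu_B^\top$, so linear independence forces all $c_B\ge0$. Hence $f$
is a coverage function.
\end{proof}

\section{Convex Rounding Schemes}
\label{sec:schemes}

We let each bidder be promised an ideal lottery, which the actual outcome
delivers up to a small error.

\begin{definition}
A {\em $(c,\eta)$-scheme} for $\cC(\Gamma)$ consists of a polytope
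$P\subseteq[0,2]^d$ with $d\le mn$ and, for each $x\in P$, random {\em ideal
bundles} $D_i(x)$ and a random feasible outcome with bundles $S_i(x)$. For all
$i$ and all $w,v_1,\ldots,v_n\in\cC(\Gamma)$, we require the following.
\begin{enumerate}
\item[(i)] The function $x\mapsto\E w(D_i(x))$ is concave. Its gradient has an
unbiased estimate of norm at most $\poly(m,n)\,w([m])$.
\item[(ii)] $|\E w(S_i(x))-\E w(D_i(x))|\le\eta\,w([m])$.
\item[(iii)] $\max_{x\in P}\sum_i\E v_i(D_i(x))\ge c\cdot\OPT$.
\end{enumerate}
Projecting onto $P$, sampling the outcome, and computing the gradient estimate
from value queries must take polynomial time.
\end{definition}

We use a standard consequence of monotonicity and submodularity, proved by
adding up marginal values in a fixed order. If a random set $Z$ contains each
element of $S$ with probability at least $p$, then
\begin{equation}
\label{eq:sampling}
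\E w(Z)\ge p\,w(S).
\end{equation}

For Poisson-concave templates, the known roundings are $(1-1/e,0)$-schemes. For
auctions, $D_i(x)=R(x_i)$ with $\sum_ix_{ij}\le1$ \cite{DRY11}. For public
projects, take $x\in[0,1]^m$ with $\sum_jx_j\le s$, and output the union of $s$
independent draws, each equal to $j$ with probability $x_j/s$ and otherwise
empty \cite{Dughmi11}. The gradient is the vector of expected marginal values
after $s-1$ draws. The Hessian is $(1-1/s)\E H_Z\preceq0$, where $Z$ consists of
$s-2$ draws. When $x$ indicates an optimal set, each draw closes at least a
$1/s$ fraction of the gap to $\OPT$ in expectation, which gives (iii).

For Pareto-concave templates we need two new schemes. A {\em Pareto time} is a
random $t\ge1$ with density $t^{-2}$.

\paragraph{Pareto Rounding for Auctions.}
\begin{itemize}
\item Let $P=\{x: x_{ij}\ge1/n,\ \sum_ix_{ij}\le2\ \forall j\}$ and
$Q=\lceil5+4\ln n+\ln(1/\eta)\rceil$.
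\item Draw an independent Pareto time $t_i$ for each bidder, and set
$y_{ij}=1-e^{-t_ix_{ij}}$.
\item Treat the items independently. If $\sum_iy_{ij}>Q$, discard item $j$.
Otherwise give it to bidder $i$ with probability $y_{ij}/Q$.
\end{itemize}
The ideal bundle is $D_i(x)=R(t_ix_i)\cap Y$, where $Y$ contains each item
independently with probability $1/Q$.

\paragraph{Pareto Rounding for Public Projects.}
\begin{itemize}
\item Let $P=\{x\in[1/m,2]^m:\sum_jx_j\le2s\}$. Define $T$ by
$\ln T=2+\sqrt{\ln m}$, and let $\alpha=1/\ln T$.
\item Set $\lambda_j=x_j^{1-\alpha}/(2e^2T^2)$ and draw a Pareto time $t$.
\item The ideal bundle is $R(t\lambda)$ if $t\le T$, and $\emptyset$ otherwise.
Output it if it has at most $s$ items, and output $\emptyset$ if not.
\end{itemize}

\subsection{The analysis}

Assume that every template is Pareto-concave.

\begin{lemma}
\label{lem:auction-scheme}
Pareto rounding for auctions is a $((1-1/e)/Q,\eta)$-scheme.
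\end{lemma}

\begin{proof}
For fixed $Y$, the valuation $w(\cdot\cap Y)$ lies in $\cC(\Gamma)$ and is
therefore Pareto-concave. Averaging over $Y$ gives concavity. To estimate the
derivative in $x_{ij}$, sample $t_i$, $Y$ and $Z=R(t_ix_i)$, and return
$$ t_ie^{-t_ix_{ij}}\big(w((Z\cup\{j\})\cap Y)-w((Z\setminus\{j\})\cap Y)\big). $$
This is at most $n\,w([m])$, because $te^{-tx}\le1/x$.

For (ii), note that $\E y_{ij}\le\E\min\{1,t_ix_{ij}\}\le x_{ij}(1+\ln n)$. For
each $j$, the variables $y_{ij}\in[0,1]$ are independent, so
$\E\exp(\sum_iy_{ij})\le\exp(4(1+\ln n))$. By Markov's inequality, the set
$$ O_i=\Big\{j:\sum_{i'\ne i}y_{i'j}>Q-1\Big\} $$
contains each item with probability at most $\eta$. It is independent of
$D_i(x)$ and contains all discarded items. We can thus couple the bundles so
that $D_i(x)\setminus O_i\subseteq S_i(x)\subseteq D_i(x)$, and
\eqref{eq:sampling} gives (ii).

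For (iii), add $1/n$ to each coordinate of an optimal integral allocation. Each
item of bidder $i$'s optimal bundle then lies in $D_i(x)$ with probability at
least $(1-1/e)/Q$. Apply \eqref{eq:sampling}.
\end{proof}

In a public project, the size bound forces us to cut off the Pareto tail. This
can destroy concavity, and the exponent $1-\alpha$ restores it.

\begin{lemma}
\label{lem:project-scheme}
If $s\ge\ln(1/\eta)$, Pareto rounding for public projects is an
$(\Omega(T^{-2}),\eta)$-scheme.
\end{lemma}

\begin{proof}
Let $F(\lambda)=\E w(R(\lambda))$. The ideal value is
$\Phi(\lambda)=\int_1^TF(t\lambda)t^{-2}\,dt$. By Pareto concavity,
$$ \nabla^2\Phi(\lambda)\preceq N:=-\int_T^\infty\nabla^2F(t\lambda)\,dt. $$
The matrix $N$ is symmetric with nonnegative entries, and
$(N\lambda)_j=\partial_jF(T\lambda)$. Since $\partial_jF(t\lambda)$ is
nonincreasing in $t$,
$$ \partial_j\Phi(\lambda)=\int_1^T\partial_jF(t\lambda)\,\frac{dt}t
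   \ge\frac1\alpha\,\partial_jF(T\lambda). $$
Using $2z_jz_l\le z_j^2\lambda_l/\lambda_j+z_l^2\lambda_j/\lambda_l$, we get, for
every vector $z$,
$$ z^\top\nabla^2\Phi\,z\le\sum_j\frac{(N\lambda)_j}{\lambda_j}z_j^2
   \le\alpha\sum_j\frac{\partial_j\Phi}{\lambda_j}z_j^2. $$
As a function of $x_j$, the intensity satisfies
$\lambda_j''=-\frac\alpha{1-\alpha}(\lambda_j')^2/\lambda_j$. By the chain rule,
the Hessian in $x$ is bounded above by the diagonal matrix with entries
$\partial_j\Phi\cdot(\alpha(\lambda_j')^2/\lambda_j+\lambda_j'')\le0$. The
gradient is estimated as before, with the factor
$t\lambda_j'e^{-t\lambda_j}\one[t\le T]$. This factor is at most $1$, because
$m^\alpha\le T$.

For $t\le T$ we have $\sum_jt\lambda_j\le 2s\,m^\alpha/(2e^2T)\le s/e^2$. The
ideal bundle is therefore too large with probability at most
$(s/e^2)^s/s!\le e^{-s}\le\eta$. This gives (ii). For (iii), add $1/m$ to each
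coordinate of the indicator of an optimal set, and apply \eqref{eq:sampling}.
\end{proof}

\section{From Convex Rounding to Approximately TIE}
\label{sec:TIE}

The reduction of \cite{DRVY11} withholds goods from some bidders, which is
impossible in a public project. We use a different one. A small side lottery
makes the optimum stable, in the spirit of the conditioning step of
\cite{DRY11}. Payments are estimated by randomly scaling a bid, as in
\cite{APTT03}, and a surcharge ensures that they are never too low in
expectation.

\begin{theorem}
\label{thm:reduction}
Let $r=n$ for auctions and $r=m$ for public projects, and let
$\eta=\epsilon^2/(30r)$. A $(c,\eta)$-scheme yields a $(1-\epsilon)$-TIE
mechanism with ratio $c-2\epsilon$ that runs in time $\poly(m,n,1/\epsilon)$ in
the value oracle model.
\end{theorem}

\begin{proof}
The {\em default lottery} gives all items to a random bidder in an auction, and
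selects one random item in a public project. Its value $d(w)$ to a valuation $w$
lies in $[w([m])/r,\,w([m])]$. Put $\zeta(x)=1-\|x\|^2/(8mn)\in[\frac12,1]$ and
$$ a_i(w,x)=(1-\epsilon)\E w(D_i(x))+\epsilon\,\zeta(x)\,d(w). $$
Let $x^*(v)$ maximize $\sum_ia_i(v_i,x)$ over $P$, and let $W(v)$ be the maximum.
Write $V_i=v_i([m])$ and $V=\sum_id(v_i)$, so that
$\sum_iV_i\le rV\le r\cdot\OPT$.

{\em Allocation.} If $V=0$, take $\hat x=x^*(v)$ to be a fixed point of $P$.
Otherwise, compute $\hat x$ by projected stochastic gradient ascent. For a
concave objective, the average of $J$ iterates has expected gap $O(DG/\sqrt J)$,
where $D$ is the diameter of the domain and $G$ bounds the gradient estimates
\cite{NJLS09}. Here $DG\le\poly(m,n)V$. By strong concavity, the gap at any $x$
is at least $\epsilon V\|x-x^*(v)\|^2/(8mn)$. Thus polynomially many steps make
$\E\|\hat x-x^*(v)\|$ smaller than any prescribed inverse polynomial.

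The allocation rule $\cA$ samples the scheme at $\hat x$ with probability
$1-\epsilon$, runs the default lottery with probability $\epsilon\zeta(\hat x)$,
and otherwise allocates nothing. By (i), $a_i(w,\cdot)$ is Lipschitz with
constant $\poly(m,n)w([m])$. Together with (ii), this lets us ensure that for
all reports $v$ and {\em every} $w\in\cC(\Gamma)$,
\begin{equation}
\label{eq:close}
|\E w(\cA_i(v))-a_i(w,x^*(v))|\le2\eta\,w([m]).
\end{equation}
The welfare is at least $((1-\epsilon)c-2\eta r)\OPT\ge(c-2\epsilon)\OPT$.

{\em Payments.} With values $a_i$, the rule $x^*$ is exactly truthful under its
VCG payments $p_i^*$. The truthful utility is $u^*=W(v)-W(0,v_{-i})$. The convex
function $\sigma\mapsto W(\sigma v_i,v_{-i})$ has subgradient
$y(\sigma)=a_i(v_i,x^*(\sigma v_i,v_{-i}))$. Hence $y$ is nondecreasing and at
most $V_i$, and
$$ u^*=\int_0^1y(\sigma)\,d\sigma\ge\frac{\epsilon V_i}{2r},\qquad
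   p_i^*(v)=y(1)-u^*. $$
Draw $\sigma$ uniformly from the multiples of $1/\lceil1/\eta\rceil$ in $(0,1]$,
run $\cA$ again on $(\sigma v_i,v_{-i})$, and charge
$$ v_i(\cA_i(v))-v_i(\cA_i(\sigma v_i,v_{-i}))+5\eta V_i. $$
A zero report pays zero. The Riemann sum of $y$ errs by at most $\eta V_i$. By
\eqref{eq:close}, the expected charge lies between $p_i^*(v)$ and
$p_i^*(v)+10\eta V_i$.

Now let $v_i$ be the true valuation. No report is charged less in expectation
than its VCG payment, so by \eqref{eq:close} every report yields utility at most
$u^*+2\eta V_i$. The truth yields at least $u^*-12\eta V_i$. Since
$14\eta V_i\le\epsilon u^*$, the mechanism is $(1-\epsilon)$-TIE.
\end{proof}

The positive parts of Theorems~\ref{thm:auctions} and \ref{thm:projects} follow.
Apply Theorem~\ref{thm:reduction} to the schemes of Section~\ref{sec:schemes},
with $\epsilon$ replaced by $\epsilon/(Cr)$ for a large constant $C$, so that
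the additive loss is at most $\min\{\epsilon,c/2\}$. The only case left is
$s<\ln(1/\eta)$ in Lemma~\ref{lem:project-scheme}. There, choosing the best
single item with VCG payments is truthful and has ratio
$1/s=\Omega(1/\log(m/\epsilon))$.

\section{NP-hardness without Concavity}
\label{sec:hardness}

Fix a template $f\in\Gamma$. Constants in this section may depend on $f$. Some
element of $f$ has positive value, so $\cC(\{f\})$ contains all coverage
functions, including the additive ones.

We reduce from 1-in-3SAT, where each of $q$ constraints demands that exactly one
of three literals be true. For some $\sigma>0$, it is NP-hard to distinguish
satisfiable instances from {\em far} instances, in which every assignment
violates at least a $\sigma$ fraction of the constraints. This follows from the
PCP theorem \cite{ALMSS98} by the standard replacement of a clause
$x\vee y\vee z$ with the constraints $(\bar x,a,b)$, $(b,y,c)$, $(c,d,\bar z)$,
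where $a,b,c,d$ are new variables. A mechanism that is too good will distinguish
the two cases with bounded error. Then $NP\subseteq BPP$, and hence $NP=RP$
\cite{Ko82}.

Let $L$ be an integer, let $s=(6q2^L)^\nu$, and use $m=2^Ls$ items. We write
$\err$ for any quantity bounded by $(q2^L)^{O(1)}s^{-\Omega(1)}$, with exponents
independent of $\nu$. We choose the constant $\nu$ so large that each such error
below is less than $2^{-L}/100$. A {\em level-$\ell$ set}, for $0\le\ell\le L$,
is a uniformly random $A\subseteq[m]$ of size $2^\ell s$. Put
$t_A(S)=|S\cap A|/s$.

\subsection{The menu of one bidder}

Suppose that we have a $(1-\epsilon)$-TIE mechanism with rational ratio $c$,
where $\epsilon\le\frac12$. We derive from it a mechanism for one bidder, which
maps a report $v$ to a random set $S(v)$ and an expected payment $p(v)$.

For public projects, use one bidder and size bound $s$. For auctions, use
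$n=2^L$ bidders and define $b_A=t_A+\frac c4t_{[m]}$. Put the report $v$ in a
uniformly random position. Give each other bidder a valuation $b_A$, with
independent level-$0$ sets $A$. We regard these choices as part of the
randomness of $S(v)$. In both cases the one-bidder mechanism is
$(1-\epsilon)$-TIE and has $p(0)=0$. Truthfulness at the zero valuation gives
$p\ge0$.

For any nonnegative set function $w$, define
$$ U(w)=\sup_v\big(\E w(S(v))-p(v)\big), $$
where $v$ ranges over explicit reports. The functional $U$ is nonnegative,
monotone, and $1$-Lipschitz in the supremum norm, and $U(0)=0$. For explicit $v$,
\begin{equation}
\label{eq:best}
\E v(S(v))-p(v)\ge(1-\epsilon)U(v)\ge0 .
\end{equation}
We can estimate $U$ from allocations alone.

\begin{lemma}
\label{lem:estimate}
Let $J$ be a positive integer, $\kappa=1/J$, and $\epsilon\le\kappa^2$. For
explicit $v$, put $\widehat U(v)=\kappa\sum_{j=1}^J\E v(S(j\kappa v))$. Then
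$$ (1-\kappa)U(v)\le\widehat U(v)\le(1+\kappa)U((1+\kappa)v). $$
\end{lemma}

\begin{proof}
Let $U_j=U(j\kappa v)$ and $x_j=\kappa\E v(S(j\kappa v))$. Considering the report
$j\kappa v$ and using \eqref{eq:best}, we get $U_{j\pm1}\ge(1-\epsilon)U_j\pm x_j$.
Thus, for $1\le j\le J$,
$$ U_j-U_{j-1}-\epsilon U_J\le x_j\le U_{j+1}-U_j+\epsilon U_J . $$
Sum over $j$.
\end{proof}

\subsection{Encoding an instance}

For $0<\theta<1$, define
$$ F_\theta(\lambda)=\int_0^\infty F(t\lambda)\,t^{-1-\theta}\,dt. $$
This function is finite, continuous, nondecreasing, and homogeneous of degree
$\theta$. For the one-element template of value $1$, we have $F(u)=1-e^{-u}$,
and $F_\theta(u)$ is a constant multiple of $u^\theta$.

Call a set function $w$ {\em realizable} if we can sample, in time $\poly(m)$,
an explicit $v\in\cC(\{f\})$ with $\E\|v-w\|_\infty\le\err$ and
$\|v\|_\infty\le\poly(m)$. We say that $v$ {\em realizes} $w$.

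\begin{lemma}
\label{lem:realize}
Given vectors $\lambda_1,\ldots,\lambda_m\in\RR_+^k$ with
$\|\lambda_j\|_1=O(qs^{-3/4})$, let $\lambda(S)=\sum_{j\in S}\lambda_j$. Then
$F(\lambda(S))$ and $F_\theta(\lambda(S))$ are realizable. The same holds with
the one-element template in place of $f$.
\end{lemma}

\begin{proof}
Choose $\xi=\Theta(qs^{-3/4}\sqrt m)$ with $\|\lambda_j\|_1\le\xi/\sqrt m$ for
all $j$. Note that $\xi\le\err$. For $t\le1/\xi$, let $\pi_t$ independently map
each item $j$ to $a$ with probability $t\lambda_{j,a}$, leaving it unmapped with
the remaining probability. The Bernoulli and Poisson laws of mean $p$ are within
total variation distance $p^2$. Hence, for all $S$,
$$ |\E f(\pi_t(S))-F(t\lambda(S))|=O(t^2\xi^2). $$
For $F$, average $\lceil m/\xi^2\rceil$ independent copies of $f\circ\pi_1$. By
Hoeffding's inequality and a union bound over the $2^m$ sets, the expected
uniform error is $O(\xi)$.

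For $F_\theta$, restrict the integral to $[t_0,1/\xi]$, where
$t_0=(\xi/m)^{1/(1-\theta)}$. Since $F(t\lambda(S))=O(\min\{1,tm\})$, this costs
$O(\xi^\theta)$. Replacing $F(t\lambda(S))$ by $\E f(\pi_t(S))$ costs another
$O(\int_0^{1/\xi}\xi^2t^{1-\theta}dt)=O(\xi^\theta)$. The measure
$t^{-1-\theta}dt$ has mass $M\le\poly(m)$ on this interval. Draw $t$ from its
normalization, and average $\lceil mM^2/\xi^2\rceil$ independent copies of
$M\cdot f\circ\pi_t$. The expected sampling error is again $O(\xi)$.
\end{proof}

Both reductions use the same gadget. Its ingredients are nonnegative,
nondecreasing functions $G$ on $\RR_+^k$ and $g$ on $\RR_+$, and positive vectors
$\mu,\mu'\in\RR^k$. For $z=(a_1,a_2,a_3,b_1,b_2,b_3)\ge0$, define
\begin{align*}
h(a,b)&=G(a\mu+b\mu')+G(a\mu'+b\mu),\\
\phi(z)&=\frac13\sum_{r=1}^3h(a_r,b_r)+\frac13\,g(a_1+a_2+a_3)
        +\frac23\,g\Big(\frac{b_1+b_2+b_3}2\Big),\\
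\tau(z)&=\frac13\sum_{r=1}^3(a_r+b_r),\qquad \psi(t)=h(t,0)+g(t).
\end{align*}
A {\em pattern} is one of the three $0/1$ vectors $z$ with exactly one $a_r=1$
and with $b_r=1-a_r$ for all $r$. For a pattern $z$ we have $\phi(tz)=\psi(t)$.
The failure of concavity in $G$ will reward choosing one of $a_r,b_r$, and the
concavity of $g$ will reward satisfying the constraint.

For a literal $y$, let $d_y\ge1$ count the occurrences of its variable.
Partition a level-$\ell$ set $A$ uniformly at random into blocks $B_y$ of size
$d_y|A|/(6q)$, one for each literal, and put
$$ z_y(S)=\frac{3q}{d_y}\cdot\frac{|S\cap B_y|}s . $$
For a constraint $C=(y_1,y_2,y_3)$, let $z_C(S)$ have coordinates
$a_r=z_{y_r}(S)$ and $b_r=z_{\bar y_r}(S)$, and let $\tau_C=\tau(z_C(S))$. The
encoding of the instance is
$$ \Psi(S)=\avg_C\,\phi(z_C(S)). $$
Counting occurrences shows that $\avg_C\tau_C=t_A(S)$.

A set $S$ defines an assignment, in which a variable $x$ is true if and only if
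$z_x(S)>z_{\bar x}(S)$. If this assignment violates $C$ and $\tau_C>0$, then
\begin{equation}
\label{eq:far}
\|z_C(S)/\tau_C-z\|_\infty\ge\tfrac12\quad\text{for every pattern }z.
\end{equation}
In the other direction, a satisfying assignment lets the bidder reuse the
lotteries of the previous level.

\begin{lemma}
\label{lem:complete}
Suppose that the instance is satisfiable, and that
$|\psi(t)-\psi(t')|=O(|t-t'|^\theta)$ for some $\theta\in(0,1]$. Let
$0\le K\le2^{O(L)}$, and let $\chi\ge0$ be nondecreasing. If $A$ has level
$\ell\ge1$ and $A'$ has level $\ell-1$, then
$$ \E\,U(K\Psi+\chi(t_A))\ge\E\,U(K\psi(t_{A'})+\chi(t_{A'}))-\err . $$
\end{lemma}

\begin{proof}
Fix a satisfying assignment, and let $A'$ be the union of the blocks of its true
literals. This is a level-$(\ell-1)$ set. Conditioned on $A'$, its partition into
blocks is uniform. Fix $S$ and let $t'=t_{A'}(S)\le t_A(S)$. For a true literal
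$y$, the variable $|S\cap B_y|$ is hypergeometric. So $z_y(S)$ has mean $t'$ and
variance at most $3qm/s^2$. There are at most $3q$ true literals, and thus
$\E\max_y|z_y(S)-t'|\le3q\sqrt m/s\le\err$, the maximum being over true literals.
Monotonicity gives $\Psi(S)\ge\psi(\min_yz_y(S))$. Therefore
$$ \E[K\Psi(S)+\chi(t_A(S))\mid A']\ge K\psi(t')+\chi(t')-\err . $$
For a fixed report $v$, the set $S(v)$ is independent of the blocks. Average
this inequality over $S=S(v)$, subtract $p(v)$, and take the supremum over $v$.
The claim follows, since the expectation of a supremum is at least the supremum
of the expectations.
\end{proof}

\subsection{Polynomial loss without Pareto concavity}

Suppose that $f$ is not Pareto-concave. By Lemma~\ref{lem:criteria},
$\bar H(\lambda)$ has a positive eigenvalue for some $\lambda>0$. As
$\theta\to1$,
$$ \nabla^2F_\theta(\lambda)=\int_0^\infty\nabla^2F(t\lambda)\,t^{1-\theta}\,dt
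   \;\longrightarrow\;\bar H(\lambda). $$
We can therefore fix a rational $\theta<1$ and distinct positive rational
vectors $\mu,\mu'$ such that $F_\theta$ is strictly convex on the segment between
them. Let $G$ be the multiple of $F_\theta$ for which $h(1,0)=\frac12$, and let
$g(u)=u^\theta/2$. Then $\psi(t)=t^\theta$. By Lemma~\ref{lem:realize}, $K\Psi$
and $Kt_A^\theta$ are realizable for $K\le2^{O(L)}$.

\begin{lemma}
\label{lem:sound}
There is a constant $\rho\in(0,1)$ such that for far instances,
$\Psi(S)\le\rho\,t_A(S)^\theta$ for all $S$.
\end{lemma}

\begin{proof}
The function $h(a,1-a)$ is strictly convex on $[0,1]$ and equals $\frac12$ at
both ends. So $h(a,b)\le\frac12(a+b)^\theta$, with equality only if $ab=0$. By
strict concavity of $u^\theta$, we get $\phi(z)\le\tau(z)^\theta$. When
$\tau(z)=1$, equality requires $a_rb_r=0$ and $a_r+b_r=1$ for all $r$, and
$\sum_ra_r=\frac12\sum_rb_r$. These conditions say that $z$ is a pattern. By
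compactness, homogeneity and \eqref{eq:far}, there is a constant $\Delta\in(0,1)$
with $\phi(z_C)\le(1-\Delta)\tau_C^\theta$ for every violated $C$. H\"older's
inequality now gives $\Psi(S)\le(1-\sigma\Delta)^{1-\theta}t_A(S)^\theta$.
\end{proof}

Let $u_\ell(K)=\E\,U(Kt_A^\theta)$, where $A$ has level $\ell$. The ratio of the
mechanism controls the two extreme levels.

\begin{lemma}
\label{lem:ends}
We have $u_0(K)\ge Kc/4-2$ for all $K\ge0$, and $u_L(c/4)\le5$.
\end{lemma}

\begin{proof}
Let $A$ have level $0$, so that $t_A^\theta\ge t_A$. In a public project, the
report $t_A$ obtains value at least $c$ and, by \eqref{eq:best}, pays at most
$1$. Also, $t_{[m]}\le1$ on feasible sets. Both claims follow.

In an auction, let all $n$ bidders have independent valuations $b_{A_i}$. The
expected optimum is at least $\E|\bigcup_iA_i|/s\ge n/2$. The terms
$\frac c4t_{[m]}$ contribute at most $cn/4$ to any allocation. Looking at a
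random bidder, and averaging over $A$, we obtain
$$ \E\,t_A(S(b_A))\ge c/4,\qquad \E\,b_A(S(b_A))\le2 . $$
By \eqref{eq:best}, $\E\,p(b_A)\le2$ and $\E\,U(b_A)\le4$. The report $b_A$ gives
the first claim. The second follows from $\frac c4t_{[m]}^\theta\le1+b_A$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:auctions}(b) and \ref{thm:projects}(c)]
Put $\kappa=1/J$, $\beta=\frac{1+\kappa}{1-\kappa}$ and
$\rho_1=(1+\kappa)^2\rho$. Fix $J\ge3$ so that $\beta^2\rho_1<1$, and define
$\gamma>0$ by $\beta^2\rho_1=2^{-3\gamma}$. Suppose that the mechanism has
$\epsilon=\kappa^2$ and ratio $c=2^{-\lceil\gamma L\rceil}$. Set
$K_\ell=\frac c4\rho_1^{\ell-L}$.

At each level $\ell\ge1$, let $v$ realize $K_{\ell-1}\Psi$, and let $\bar v$
realize $(1+\kappa)\rho K_{\ell-1}t_A^\theta$. Define
$$ X_\ell=\E\,\widehat U(v),\qquad Y_\ell=\E\,\widehat U(\bar v), $$
with expectations over $A$, the blocks and the realizations. By running the
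allocation rule polynomially many times, we can estimate these numbers to any
inverse polynomial accuracy.

If the instance is far, Lemmas~\ref{lem:estimate} and \ref{lem:sound} give, for
every $\ell$,
$$ X_\ell\le(1+\kappa)\,u_\ell((1+\kappa)\rho K_{\ell-1})+\err
   \le\beta Y_\ell+\err . $$
If it is satisfiable, Lemmas~\ref{lem:estimate} and \ref{lem:complete} give
$$ X_\ell\ge(1-\kappa)\,u_{\ell-1}(K_{\ell-1})-\err,\qquad
   Y_\ell\le(1+\kappa)\,u_\ell(K_\ell)+\err . $$
We claim that in this case $X_\ell>\beta Y_\ell+1$ for some $\ell$. Otherwise
$u_{\ell-1}(K_{\ell-1})\le\beta^2u_\ell(K_\ell)+2$ for all $\ell$. Iterating and
using Lemma~\ref{lem:ends},
$$ \frac1{64}\beta^{2L}2^{\gamma L}-2\le\frac{K_0c}4-2\le u_0(K_0)
   \le\beta^{2L}(5+2L). $$
This fails once $L$ is at least a constant $L_0$. So for $L\ge L_0$, the
estimates distinguish satisfiable from far instances in time $\poly(q,2^L)$.

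For auctions with a large fixed $n$, take $L=\lfloor\log_2n\rfloor$ and give the
surplus bidders the zero valuation. This excludes ratio $n^{-\gamma/2}$. For
either problem, taking $L=L_0+\lceil\log_2q\rceil$ gives $m\le2^{O(L)}$, and
excludes ratio $m^{-\gamma'}$ for a constant $\gamma'>0$.
\end{proof}

\subsection{Unbounded loss in public projects without Poisson concavity}

In a public project, $t_A(S)\le1$ for every feasible $S$. We can therefore work
near the origin, where a single discrete Hessian governs the gadget.

Suppose that $f$ is not Poisson-concave. Choose a set $Z$ and positive rational
vectors $\mu,\mu'$ with $\alpha_3:=(\mu-\mu')^\top H_Z(\mu-\mu')>0$. For a small
rational constant $\delta>0$, let
$$ G(\lambda)=\E f(Z\cup R(\delta\lambda))-f(Z),\qquad g(u)=1-e^{-\delta u}. $$
The resulting $\psi$ is Lipschitz, so Lemma~\ref{lem:complete} applies.

\begin{lemma}
\label{lem:sound2}
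There are constants $\delta,\Delta>0$ such that for far instances,
$\Psi(S)\le\psi(t_A(S))-\Delta\,t_A(S)^2$ whenever $|S|\le s$.
\end{lemma}

\begin{proof}
The parameter $\delta$ only rescales the arguments of $\phi$ and $\psi$. It thus
suffices to take $\delta=1$ and prove
$\avg_C\phi(z_C)\le\psi(t)-\Delta_1t^2$ for a constant $\Delta_1>0$, whenever the
$z_y$ are nonnegative reals and $t=\avg_C\tau_C$ is below a small constant.

We have $\nabla^2G(0)=H_Z$, and the third derivatives of $G$ are bounded. Hence
$$ h(a,b)=\alpha_1(a+b)-\alpha_2(a+b)^2-\alpha_3ab+O((a+b)^3). $$
Here $\alpha_2=-\frac12(\mu^\top H_Z\mu+\mu'^\top H_Z\mu')>0$, because $H_Z$ is
nonzero and has no positive entry. Writing $\tau=\tau(z)$ and
$\alpha=\alpha_1+1$, we get $|\phi(z)-\alpha\tau+\cQ(z)|\le C_1\tau^3$ for a
constant $C_1$, where
$$ \cQ(z)=\frac13\sum_r\big(\alpha_2(a_r+b_r)^2+\alpha_3a_rb_r\big)
   +\frac16\Big(\sum_ra_r\Big)^2+\frac13\Big(\frac12\sum_rb_r\Big)^2 . $$
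Let $\omega=\alpha_2+\frac12$. By convexity of the square,
$\cQ(z)\ge\omega\tau^2$, with equality at $\tau=1$ exactly for patterns. By
compactness and \eqref{eq:far}, violated constraints have
$\cQ(z_C)\ge(\omega+\Delta_0)\tau_C^2$ for a constant $\Delta_0>0$.

All second derivatives of $\phi$ are nonpositive, and $\phi(0)=0$. So
$\phi(z)/\tau(z)$ is nonincreasing along each ray from the origin. For any
$\tau_0>0$, it follows that
$$ \phi(z_C)\le\alpha\tau_C-\omega_C\,\tau_C\min\{\tau_C,\tau_0\},\qquad
   \omega_C:=\omega-C_1\tau_0+\Delta_0\one[C\text{ is violated}]. $$
At least a $\sigma$ fraction of the constraints are violated. We can therefore
fix constants $\tau_0,\Delta_1>0$ such that all $\omega_C\ge\omega/2$, and their
harmonic mean $\bar\omega$ is at least $\omega+2\Delta_1$.

For $0\le u\le\tau_0/2$ we have $\tau\min\{\tau,\tau_0\}\ge2u\tau-u^2$. When $t$
is small, we may apply this with $u=t\bar\omega/\omega_C$ for each $C$. Averaging
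gives
$$ \avg_C\phi(z_C)\le\alpha t-\bar\omega t^2\le\alpha t-(\omega+2\Delta_1)t^2. $$
Finally, $\psi(t)\ge\alpha t-\omega t^2-C_1t^3\ge\alpha t-(\omega+\Delta_1)t^2$
for small $t$.
\end{proof}

The function $G$ assumes that $Z$ has already been obtained. To stay within
$\cC(\{f\})$, we supply $Z$ through the items of $A$. Put $\Lambda=s^{1/4}$ and
$\chi_0(t)=2F(\Lambda t\one_Z)$.

\begin{lemma}
\label{lem:contract}
The functions $\Psi+\chi_0(t_A)$ and $\psi(t_A)+\chi_0(t_A)$ are realizable.
\end{lemma}

\begin{proof}
Let $t=t_A(S)$. Each occurrence of $G$ has an argument $\lambda$ with
$\|\lambda\|_1=O(qt)$. Take independent sets $R_1=R(\Lambda t\one_Z)$ and
$R_2=R(\delta\lambda)$. The marginal values of $R_2$ given $R_1$ and given $Z$
agree unless $R_1\ne Z$ and $R_2\ne\emptyset$. Therefore
$$ |F(\Lambda t\one_Z+\delta\lambda)-F(\Lambda t\one_Z)-G(\lambda)|
   =O(e^{-\Lambda t}qt)=O(q/\Lambda)\le\err . $$
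The occurrences of $G$ have total weight $2$, in both $\Psi$ and $\psi$. Replace
each by $F(\Lambda t\one_Z+\delta\lambda)$ and apply Lemma~\ref{lem:realize}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:projects}(b)]
Take $L=\lceil\log_2q\rceil$, with $q$ large, so that $L\le\log_2m=O(L)$.
Suppose that the mechanism has $\epsilon\le1/L^2$ and ratio $c\ge L^{-1/3}$.
Let the constant $C_0\ge1$ bound both functions of Lemma~\ref{lem:contract}. Put
$K=4C_0/c$ and $\chi(t)=Kt+\chi_0(t)$.

At level $\ell$, let $v$ realize $\Psi+\chi(t_A)$, and let $\bar v$ realize
$w_A=\psi(t_A)+\chi(t_A)$. Write $u_\ell=\E\,U(w_A)$. Both target functions are
at most $2K$ on feasible sets. So $0\le u_\ell\le2K$, and
Lemma~\ref{lem:estimate} with $J=L$ gives
$$ D_\ell:=\E\,\widehat U(\bar v)-\E\,\widehat U(v)
   =u_\ell-\E\,U(v)\pm O(K/L). $$

If the instance is satisfiable, Lemma~\ref{lem:complete} gives
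$\E\,U(v)\ge u_{\ell-1}-\err$. Some level has $u_\ell-u_{\ell-1}\le2K/L$, and at
that level $D_\ell\le O(K/L)$.

Suppose instead that the instance is far. Any $s$ items of $A$ have target value
at least $K$. The ratio of the mechanism thus forces
$K\,\E\,t_A(S(v))+C_0\ge cK-\err$. Hence $\E\,t_A(S(v))\ge c/2$, and
$\E[t_A(S(v))^2]\ge c^2/4$. A bidder with valuation $w_A$ may report $v$, so
Lemma~\ref{lem:sound2} and \eqref{eq:best} give
$$ u_\ell\ge\E[w_A(S(v))-p(v)]\ge(1-\epsilon)\E\,U(v)+\Delta c^2/4-\err . $$
Thus $D_\ell\ge\Delta c^2/4-O(K/L)$ at every level.

Since $K/L=O(1/(cL))$, estimating the $D_\ell$ distinguishes the two cases once
$c^3L$ exceeds a suitable constant. As $L=\Theta(\log m)$, this completes the
proof.
\end{proof}

\end{document}
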